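\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\def\P{\mathrm{P}}

\begin{document}

\title{Strategic arrivals with service rate uncertainty:\\ short proofs from an envelope identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game of Ravner and Sakuma in which customers choose when to join a single-server queue and hold one of two beliefs about its service rate. We give a short, self-contained proof of their characterization of the Nash equilibria for a Poisson population and exponential service times. The proof rests on one identity: in equilibrium, the expected cumulative number of arrivals is the maximum of a constant and two shifted departure curves, one for each belief. The identity requires no regularity of the strategies, and it also yields their explicit solution of the fluid model. Some clauses of the fluid theorem are false as originally stated. We show why and prove a corrected version. In particular, the fluid equilibrium is unique exactly when the acceptance period is no longer than the time needed to serve everyone at the faster rate.
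\end{abstract}

\section{Introduction}\label{sec:intro}

In the ?/M/1 game of Glazer and Hassin \cite{GH1983}, each member of a Poisson population picks a time to join a queue and tries to wait as little as possible. Ravner and Sakuma \cite{RS2021} studied a version in which the customers disagree about the server: pessimists (type $a$) believe that it works at rate $\mu_a$, and optimists (type $b$) that it works at rate $\mu_b>\mu_a$. Their paper has two theorems. Theorem 1, which we take as the main one, characterizes the equilibria for exponential service times. A positive mass arrives at the opening, optimists take part in it only if all pessimists do, and later arrivals follow functional differential equations. Theorem 2 lists explicit equilibria of a fluid approximation.

We derive both from one observation. Let $\Lambda(t)$ be the expected number of arrivals by time $t$, let $D_i(t)$ be the expected number of departures under belief $i$, and let $c_i$ be the queue length that type $i$ expects in equilibrium. Then
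\[
\Lambda(t)=\max\{\Lambda(0),\ c_a+D_a(t),\ c_b+D_b(t)\}\ .
\]
The right-hand side is Lipschitz however irregular the strategies may be. Hence there are no atoms after the opening, densities exist, and differentiation gives the equilibrium equations. In a fluid queue that does not idle, the right-hand side is the maximum of three straight lines, and the solution can be read off.

\vspace{2mm}
\noindent{\bf Main contributions.}
\begin{itemize}
\item \textit{Exponential service times:} We prove Theorem 1 of \cite{RS2021} in full. The original argument carries over several structural properties, one at a time, from the game with a common belief. It refers to earlier work for the uniqueness of the solution of the differential equation, and it compares the two beliefs by following reflected workload processes through successive busy periods. Here the identity and two couplings, each a few lines long, do all of this. No result about arrival games is assumed.
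\item \textit{Fluid model:} The same identity replaces the separate ordering lemma of \cite{RS2021}, and the first four cases of their Theorem 2 follow from one computation.
\item \textit{Corrections:} The fluid theorem cannot be proved exactly as printed. The profile in its case (v.b) is never an equilibrium, and the claims of uniqueness in case (iii) and of an always empty queue in case (vi) need additional conditions. We give the exact conditions.
\end{itemize}

\vspace{2mm}
\noindent{\bf Background and related literature.}
The game with a common belief and no arrivals before the opening was solved in \cite{HK2011}. Regularity and uniqueness of equilibria for homogeneous customers were treated in detail in \cite{JS2013}. The usual analysis, reviewed in \cite{HR2021}, excludes atoms and holes by separate deviation arguments and then differentiates the cost. The only earlier proofs of the two theorems that we know of are those in \cite{RS2021}, and the explicit profiles in Theorem \ref{thm:fluid} below were found there.

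Envelopes are a familiar tool for deterministic bottlenecks with several classes of commuters, where the equilibrium delay is the upper envelope of the isocost curves of the classes; see \cite{N1987,L2004}, and \cite{JS2018} for a geometric treatment of the multiclass fluid queue. Our identity adapts that idea. What we add is its use with expected departure curves, which are not known explicitly and depend on the strategies, but are always monotone and Lipschitz. Lemma \ref{lem:opening} repeats a two-line argument from \cite{RS2021}. The couplings and the Gronwall argument in Section \ref{sec:exp} are standard techniques.

\vspace{2mm}
\noindent{\bf Paper organization.}
Section \ref{sec:model} defines the two models and proves the identity. Section \ref{sec:exp} treats exponential service times. Section \ref{sec:fluid} solves the fluid model and compares the result with the original statement. Section \ref{sec:conclusion} contains closing remarks.

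\section{Model and Preliminaries}\label{sec:model}

Customers are admitted during $[0,T]$ to an initially empty queue. They are served in order of arrival, with ties broken uniformly at random. Type $i\in\calC:=\{a,b\}$ has expected size $\lambda_i>0$ and believes that everyone is served at rate $\mu_i$, where $0<\mu_a<\mu_b$. Its strategy is an arbitrary cdf $F_i$ on $[0,T]$. Given a profile $(F_a,F_b)$, write
\[
\lambda:=\lambda_a+\lambda_b\ ,\qquad \Lambda:=\lambda_aF_a+\lambda_bF_b\ ,\qquad m:=\Lambda(0)\ ,\qquad \Lambda(0-):=0\ .
\]

In the \emph{exponential model}, arrivals form a Poisson process with mean function $\Lambda$, so a jump of $\Lambda$ brings a batch of Poisson size. Under belief $i$ an independent Poisson clock ticks at rate $\mu_i$, and each tick removes one customer if any is present. If $Q_i(t)$ is the number of customers in the system, then the expected number of departures by time $t$ is
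\begin{equation}\label{eq:Dexp}
D_i(t)=\mu_i\int_0^t\P(Q_i(u)>0)\,\mathrm{d}u\ .
\end{equation}
In the \emph{fluid model}, $\Lambda$ is a deterministic input to a server of capacity $\mu_i$, whose cumulative output is
\begin{equation}\label{eq:Dfluid}
D_i(t)=\inf_{0\le s\le t}\{\Lambda(s-)+\mu_i(t-s)\}\ .
\end{equation}

In both models $D_i$ is nondecreasing and $\mu_i$-Lipschitz, with $D_i(0)=0$. A customer arriving at $t$ stands behind those already present and, on average, half of those arriving at the same instant. Under belief $i$ the expected queue ahead is therefore
\begin{equation}\label{eq:q}
q_i(t)=\frac{\Lambda(t-)+\Lambda(t)}{2}-D_i(t)\ \ge 0\ ,
\end{equation}
and the expected wait is $q_i(t)/\mu_i$. Note that $q_a(0)=q_b(0)=m/2$. Let $c_i:=\inf_{t\in[0,T]}q_i(t)$, and call $t$ \emph{optimal} for type $i$ if $q_i(t)=c_i$.

\begin{definition}\label{def:NE}
A profile is a (symmetric within types) Nash equilibrium if each $F_i$ gives probability one to the times that are optimal for type $i$.
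\end{definition}

The next two lemmas hold in both models.

\begin{lemma}\label{lem:envelope}
In every equilibrium,
\begin{equation}\label{eq:envelope}
\Lambda(t)=\max\{m,\ c_a+D_a(t),\ c_b+D_b(t)\}\ ,\qquad t\in[0,T]\ .
\end{equation}
In particular, $\Lambda$ is $\mu_b$-Lipschitz on $[0,T]$, and each $F_i$ has a density $f_i$ on $(0,T]$.
\end{lemma}
\begin{proof}
Let $G(t)$ be the right-hand side, which is nondecreasing and $\mu_b$-Lipschitz. We have $G\le\Lambda$, because $m\le\Lambda$ and $c_i+D_i\le q_i+D_i\le\Lambda$. By continuity of $G$, also $G(s)\le\Lambda(s-)$ for $s>0$.

If $s>0$ is optimal for type $i$, then the average of $\Lambda(s-)$ and $\Lambda(s)$ equals $c_i+D_i(s)\le G(s)$, which forces $\Lambda(s)=G(s)$. Clearly $\Lambda(0)=G(0)$ as well. So the set $S:=\{s:\Lambda(s)=G(s)\}$ carries all of the arrival mass, and
\[
\Lambda(t)=\sup_{s\in S,\ s\le t}\Lambda(s)=\sup_{s\in S,\ s\le t}G(s)\le G(t)\ .
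\]
Finally, $F_i$ is Lipschitz on $[0,T]$ because the increments of $\lambda_iF_i$ are at most those of $\Lambda$.
\end{proof}

\begin{lemma}\label{lem:opening}
Suppose that an equilibrium has $D_a<D_b$ on $(0,T]$. If $F_b(0)>0$, then $F_a(0)=1$.
\end{lemma}
\begin{proof}
Time $0$ is optimal for type $b$, so $q_a(t)>q_b(t)\ge q_b(0)=q_a(0)$ for all $t>0$.
\end{proof}

\begin{remark}
In \cite{RS2021} every point of the support of $F_i$ is required to be optimal. This is equivalent to Definition \ref{def:NE}. Indeed, $q_i$ is continuous on $(0,T]$ by Lemma \ref{lem:envelope}, which takes care of the points $t>0$. If $m=0$, then time $0$ is optimal. If $m>0$, then $c_i\le m/2$ and \eqref{eq:envelope} make $\Lambda$ constant near $0$, so $0$ can belong to a support only as an atom.
\end{remark}

\section{Exponential service times}\label{sec:exp}

We need two facts about the departure curves \eqref{eq:Dexp}.

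\begin{lemma}\label{lem:departures}
For every profile, $D_i(T)<\lambda$ for $i\in\calC$. If $m>0$, then $D_a<D_b$ on $(0,T]$.
\end{lemma}
\begin{proof}
Departures never exceed arrivals, and with positive probability someone arrives and the clock does not tick in $[0,T]$. This gives the first claim.

For the second, feed both systems with the same arrivals, and form the clock of $b$ by adding independent ticks of rate $\mu_b-\mu_a$ to the clock of $a$. Every arrival and every tick preserves $Q_b\le Q_a$, so system $b$ always has at least as many departures. It has strictly more by time $t>0$ if someone arrives at $0$ and $(0,t]$ contains an added tick but no tick of $a$. This event has positive probability.
\end{proof}

The following is Theorem 1 of \cite{RS2021}.

\begin{theorem}\label{thm:exp}
In every equilibrium of the exponential model, $F_a$ and $F_b$ have densities $f_a$ and $f_b$ on $(0,T]$, and exactly one of the following holds.
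\begin{enumerate}
\item[(i)] $F_a(0)=1$ and $F_b(0)>0$. There is $t_b\in(0,T]$ such that $\int_{t_b}^Tf_b(t)\,\mathrm{d}t=1-F_b(0)$ and
\begin{equation}\label{eq:single}
\lambda_bf_b(t)=\mu_b\P(Q_b(t)>0)\quad\text{for almost every }t\in(t_b,T)\ .
\end{equation}
Given $m$ and $t_b$, the density $f_b$ is the only nonnegative integrable solution of \eqref{eq:single}, up to null sets.
\item[(ii)] $F_a(0)>0$ and $F_b(0)=0$. The sets $\calT_i:=\{t\in(0,T]:f_i(t)>0\}$ satisfy $\int_{\calT_i}f_i(t)\,\mathrm{d}t=1-F_i(0)$, with $\calT_a=\emptyset$ if $F_a(0)=1$, and
\begin{equation}\label{eq:both}
\lambda_af_a(t)+\lambda_bf_b(t)=\mu_i\P(Q_i(t)>0)\ ,\qquad t\in\calT_i,\ i\in\calC\ .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
On $\calT_a\setminus\calT_b$, $\calT_b\setminus\calT_a$ and $\calT_a\cap\calT_b$, equation \eqref{eq:both} gives equations (9), (10) and (11) of \cite{RS2021}, respectively. In (i) we have corrected the misprint $1-F_b(t)$ to $1-F_b(0)$.
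\end{remark}

\begin{proof}
\emph{The two cases.} If $m=0$, then $c_a=c_b=0$, and \eqref{eq:envelope} gives $\lambda=\max_iD_i(T)$, contrary to Lemma \ref{lem:departures}. Hence $m>0$. By Lemmas \ref{lem:opening} and \ref{lem:departures}, either $F_b(0)>0$ and $F_a(0)=1$, or $F_b(0)=0$ and $F_a(0)>0$.

\emph{The equations.} The densities exist by Lemma \ref{lem:envelope}. Almost every $t$ with $f_i(t)>0$ is an interior minimum of $q_i=\Lambda-D_i$ at which
\[
0=q_i'(t)=\lambda_af_a(t)+\lambda_bf_b(t)-\mu_i\P(Q_i(t)>0)\ .
\]
Take $f_a\equiv0$ if $F_a(0)=1$, and set both densities to zero on the exceptional null set. This proves (ii). In case (i) both types use time $0$, so $c_a=c_b=m/2$ and \eqref{eq:envelope} reads $\Lambda=\max\{m,\,m/2+D_b\}$. Let $t_b>0$ be the last time in $[0,T]$ at which $D_b\le m/2$. Then $\Lambda=m$ up to $t_b$ and $\Lambda=m/2+D_b$ afterwards. This gives the integral in (i) and, on differentiating, \eqref{eq:single}.

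\emph{Uniqueness.} Let $r$ and $\tilde r$ be the arrival rates $\lambda_bf_b$ of two solutions of \eqref{eq:single}, and put $h(t):=\int_{t_b}^t|r(u)-\tilde r(u)|\,\mathrm{d}u$. Give the two corresponding queues the same opening batch, the same clock and a common Poisson stream of rate $\min\{r,\tilde r\}$. Add independent streams of rate $(r-\tilde r)^+$ to the first and $(\tilde r-r)^+$ to the second. The queues agree at time $t$ unless an added customer has arrived, which has probability at most $h(t)$. By \eqref{eq:single}, $h'=|r-\tilde r|\le\mu_bh$ almost everywhere. So $e^{-\mu_bt}h(t)$ is nonincreasing, and $h(t_b)=0$ gives $h\equiv0$.
\end{proof}

\section{Fluid approximation}\label{sec:fluid}

We now use the departure curves \eqref{eq:Dfluid}. Denote the net input under belief $i$ by $x_i(t):=\Lambda(t)-\mu_it$.

\begin{lemma}\label{lem:net}
Let $\Lambda$ be continuous on $[0,T]$ and let $t>0$. If $x_i$ is nonnegative on $[0,t]$, or nonincreasing on $[0,t]$, then $q_i(t)=x_i(t)^+$.
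\end{lemma}
\begin{proof}
By \eqref{eq:Dfluid} and \eqref{eq:q}, $q_i(t)=x_i(t)-\min\{0,\min_{s\le t}x_i(s)\}$.
\end{proof}

We say that type $i$ arrives \emph{at rate $r$} on an interval if $f_i=r/\lambda_i$ there. Let $\tau:=T-\lambda_b/\mu_b$ and
\[
\xi_1:=\frac{\lambda}{2\mu_b}\ <\ \xi_2:=\frac{\lambda_a+2\lambda_b}{2\mu_b}\ <\ \xi_3:=\frac{\lambda_a}{2\mu_a}+\frac{\lambda_b}{\mu_b}\ <\ \xi_4:=\frac{\lambda_a}{\mu_a}+\frac{\lambda_b}{\mu_b}\ .
\]
Note that $\xi_2<\lambda/\mu_b<\xi_4$. The following is Theorem 2 of \cite{RS2021}, with the corrections explained in Section \ref{sec:corrections}.

\begin{theorem}\label{thm:fluid}
In the fluid model, each of (i)--(iv) describes an equilibrium. It is the only equilibrium if $T\le\lambda/\mu_b$, which always holds in (i) and (ii).
\begin{enumerate}
\item[(i)] For $T\le\xi_1$: $F_a(0)=F_b(0)=1$.
\item[(ii)] For $\xi_1<T<\xi_2$: $F_a(0)=1$, $F_b(0)=2\mu_b(\xi_2-T)/\lambda_b$, and type $b$ arrives at rate $\mu_b$ on $(m/(2\mu_b),T)$.
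\item[(iii)] For $\xi_2\le T\le\xi_3$: $F_a(0)=1$, $F_b(0)=0$, and type $b$ arrives at rate $\mu_b$ on $(\tau,T)$.
\item[(iv)] For $\xi_3<T\le\xi_4$: $F_a(0)=2\mu_a(\xi_4-T)/\lambda_a$, $F_b(0)=0$, type $a$ arrives at rate $\mu_a$ on $(m/(2\mu_a),\tau)$, and type $b$ at rate $\mu_b$ on $(\tau,T)$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(v)] For $(\lambda_a+2\lambda_b)/(2\mu_a)<T<\lambda/\mu_a$, put
\[
m=2(\lambda-\mu_aT)\in(0,\lambda_a)\ ,\qquad t_b=\frac{m}{\mu_b}\ ,\qquad t_a=\frac{m+2\lambda_b}{2\mu_a}\ ,
\]
and suppose that $t_b<t_a$, as is automatic if $\mu_b\ge2\mu_a$. Let $F_a(0)=m/\lambda_a$, $F_b(0)=0$, $f_b=1/(t_a-t_b)$ on $(t_b,t_a)$ and $f_a=\mu_a/\lambda_a$ on $(t_a,T)$. This profile is an equilibrium if and only if $\mu_b\ge2\mu_a$.
\item[(vi)] For $T>\xi_4$ there are infinitely many equilibria without atoms in which every customer expects zero wait. If $T\ge\lambda/\mu_a$, then infinitely many of them keep the queue empty at all times under both beliefs.
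\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Cases (i)--(iv).} Call a profile \emph{ordered} if $\lambda_aF_a(0)=\min\{m,\lambda_a\}$ and, for some $0\le t_a\le t_b\le T$, the rest of type $a$ arrives at rate $\mu_a$ on $(t_a,t_b)$ and the rest of type $b$ at rate $\mu_b$ on $(t_b,T)$. Such a profile is determined by $m$, since
\begin{equation}\label{eq:times}
t_b=T-\frac{\lambda-\max\{m,\lambda_a\}}{\mu_b}\ ,\qquad t_a=t_b-\frac{(\lambda_a-m)^+}{\mu_a}\ .
\end{equation}
The successive slopes of $\Lambda$ are $0,\mu_a,\mu_b$. Hence $x_b$ is nonincreasing, and each $x_i$ has minimum $y_i:=x_i(t_b)$, which it attains throughout the arrival interval of type $i$. Here
\[
y_a\ge y_b=\lambda-\mu_bT\ ,\qquad\text{and}\qquad y_a=\lambda_a-\mu_a\tau=\mu_a(\xi_4-T)\quad\text{if }m\le\lambda_a\ .
\]

Suppose that $y_a\ge0$. By Lemma \ref{lem:net}, type $i$ then faces $m/2$ at the opening, $y_i^+$ on its arrival interval, and at least $y_i^+$ at all other times. So the profile is an equilibrium exactly when $m/2\le y_i^+$ for each type that uses the opening, and $y_i^+\le m/2$ for each type that arrives later. As $y_a\ge y_b$, these conditions read:
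\[
\begin{array}{c|c|c}
\text{opening mass} & \text{equilibrium condition} & \text{values of $T$ for which $m$ exists}\\ \hline
m=\lambda & m\le2y_b & T\le\xi_1\\
\lambda_a<m<\lambda & m=2y_b & \xi_1<T<\xi_2\\
m=\lambda_a & 2y_b\le m\le2y_a & \xi_2\le T\le\xi_3\\
0\le m<\lambda_a & m=2y_a & \xi_3<T\le\xi_4
\end{array}
\]
Each $T\le\xi_4$ thus selects exactly one $m$, and each row implies $y_a\ge m/2\ge0$. In the four rows, \eqref{eq:times} gives $t_a=T$, $m/(2\mu_b)$, $\tau$ and $m/(2\mu_a)$, respectively. These are nonnegative, so the profiles exist and are equilibria. They are the profiles (i)--(iv).

\emph{Uniqueness.} Let $T\le\lambda/\mu_b$ and take any equilibrium. By Lemma \ref{lem:envelope}, $x_b$ is nonincreasing, so $x_a\ge x_b\ge\lambda-\mu_bT\ge0$. Thus $D_i(t)=\mu_it$ by \eqref{eq:Dfluid}, and \eqref{eq:envelope} becomes
\[
\Lambda(t)=\max\{m,\ c_a+\mu_at,\ c_b+\mu_bt\}\ .
\]
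The three lines attain the maximum on consecutive, possibly empty, intervals in order of slope. After the opening, type $i$ arrives only where its own line attains it. Together with Lemma \ref{lem:opening}, this shows that the profile is ordered. Since $y_a\ge0$, the table determines it.

\emph{Case (v).} The profile is well defined because $m+\mu_a(T-t_a)=\lambda_a$. The function $x_a$ is linear between the times $0,t_b,t_a,T$, where its values are
\[
m\ ,\qquad m(1-\mu_a/\mu_b)\ ,\qquad m/2\ ,\qquad m/2\ .
\]
These are positive, so $q_a=x_a$ on $(0,T]$. Hence type $a$ uses optimal times if and only if $1-\mu_a/\mu_b\ge1/2$, that is, $\mu_b\ge2\mu_a$. In that case $x_a$ is nonincreasing, and therefore so is $x_b$. As $x_b(t_b)=0$, we get $q_b=0$ on $[t_b,T]$, so type $b$ uses optimal times too.

\emph{Case (vi).} Let type $a$ arrive at rate $\mu_a$ on $(0,\lambda_a/\mu_a)$, and type $b$ at rate $\mu_b$ on any later interval of length $\lambda_b/\mu_b$. Then $x_a=0$ while type $a$ arrives, and $x_b$ is nonincreasing from $x_b(0)=0$. By Lemma \ref{lem:net} nobody expects to wait, so this is an equilibrium. If $T\ge\lambda/\mu_a$, take instead $\Lambda(t)=\lambda t/T$, divided between the types in any way. Both $x_i$ are then nonincreasing from $0$, and $q_a\equiv q_b\equiv0$.
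\end{proof}

\subsection{Comparison with the original statement}\label{sec:corrections}

This subsection is not needed for the proofs above. It shows that the differences between Theorem \ref{thm:fluid} and Theorem 2 of \cite{RS2021} cannot be avoided. One is minor: at the endpoint $T=\xi_4$ of case (iv), the formula gives $F_a(0)=0$ rather than $F_a(0)\in(0,1)$. There are three others.

First, case (v.b) of \cite{RS2021} asserts that the profile in (v) is also an equilibrium when $\mu_b<2\mu_a$, under a bound on $T$ that is equivalent to $t_b<t_a$. We have shown that it never is. For example, $(\lambda_a,\lambda_b,\mu_a,\mu_b,T)=(2,1,1,\frac32,\frac52)$ satisfies (v.b), but $q_a(t_b)=\frac13<\frac12=q_a(0)$.

Second, case (vi) of \cite{RS2021} describes the queue as always empty for every $T>\xi_4$. If $\xi_4<T<\lambda/\mu_a$, then under belief $a$ every profile leaves a volume of at least $\lambda-\mu_aT>0$ in the queue at time $T$. In this range the claim holds only in the sense that customers expect an empty queue at their own arrival times.

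Third, the remark following that theorem asserts uniqueness throughout case (iii). If $\mu_b>2\mu_a$, then this case includes values $T>\lambda/\mu_b$, and uniqueness fails for all such values.

\begin{proposition}\label{prop:multiple}
If $T>\lambda/\mu_b$, then the fluid model has infinitely many equilibria.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:fluid}(vi) we may assume that $T$ is in the range of (iii) or (iv). Note that $\lambda_a-\mu_b\tau=\lambda-\mu_bT<0$. Let $\epsilon>0$ be small.

In case (iii), move the arrival interval of type $b$ earlier by $\epsilon$. This can only raise $x_a$, so the opening stays optimal for type $a$. By Lemma \ref{lem:net}, type $b$ faces $(\lambda_a-\mu_b(\tau-\epsilon))^+=0$.

In case (iv), take the equilibrium for the volumes $(\lambda_a+\epsilon,\lambda_b-\epsilon)$. It is still of form (iv), because $\xi_3$ changes continuously and $\xi_4$ increases. Relabel the last volume $\epsilon$ of type $a$ as type $b$, which changes neither $q_a$ nor $q_b$. The relabeled customers arrive from time $s=\tau+\epsilon/\mu_b-\epsilon/\mu_a$ onwards, and they face at most $q_b(s)=(\lambda_a-\mu_bs)^+=0$.

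In both cases we obtain an equilibrium for the original volumes, and a different one for each small $\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The structure of equilibria in the exponential and fluid models comes from the same identity \eqref{eq:envelope}. Its proof uses only the form \eqref{eq:q} of the cost and the fact that the departure curves are continuous and nondecreasing, so it applies to any finite number of beliefs. Like the original, Theorem \ref{thm:exp} describes equilibria without asserting that one exists. We have also not addressed the conjecture of \cite{RS2021} that, in the exponential model, the two types never arrive simultaneously after the opening. By \eqref{eq:envelope}, that is a question about the set of times at which $c_a+D_a$ and $c_b+D_b$ both attain the maximum.

\end{document}
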